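# Balancing Every Node in Combined Space Partitioning and Network Flow Optimization: Sharp Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many communication rounds are needed to balance every node of a network in which a semi-discrete optimal transport (SDOT) problem is coupled with a minimum-cost flow (MCF) problem. Let $n$ be the number of nodes, and let $K$ be the imbalance that the initial price error can cause at a node, divided by the tolerance. We prove that the distributed dual ascent of Laurentin et al. needs $\Theta(K\min\{K,\sqrt{\ln n}\})$ rounds in the worst case. General results on gradient and fixed-point iterations give $\sqrt n$ in place of $\sqrt{\ln n}$. Our bound holds for the last iterate whenever the imbalances are Lipschitz functions of the prices, so arcs may saturate, cells may vanish, and no spectral gap is needed. We then design a pipelined algorithm that needs $O(\sqrt{K\ln n})$ rounds for $\ln n\le K\le n$. Examples on trees show that no deterministic distributed algorithm for the prices improves on this order.

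## I. Introduction

An operating plan for a large network is usable only if it is nearly balanced at each node. In a power system, a small average mismatch does not protect the one substation that has been assigned more consumers than it can feed. In a cellular network, a single overloaded base station drops traffic however well the others are served. Distributed methods for such systems should therefore be judged by their worst node, and the guarantee should deteriorate slowly as the network grows.

Laurentin et al. [1] model these systems by coupling SDOT, which divides a territory among endpoint nodes, with MCF, which supplies those nodes through a backbone. In their dual ascent, each node adjusts a price according to its own imbalance and applies a stopping test to that adjustment. They prove convergence, without a rate. We ask *how long it takes until every node is within tolerance, and how this time depends on the size of the network*. The question concerns the last iterate. Averaging past assignments would split consumers between endpoints and lose the partition into connected cells that the power application of [1] requires.

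Rates for dual methods in optimal transport usually concern an aggregate error, such as the dual gap or the total marginal violation [2]–[5]. Newton methods for SDOT converge faster, but solve global linear systems and need connectivity assumptions on the demand [6].

For the worst node, two general bounds apply. The Euclidean theory of gradient methods [7], [8] gives a rate $\sqrt n/k$ after $k$ rounds. The theory of averaged nonexpansive maps gives $1/\sqrt k$ in any norm [9], [10], and this is optimal for that class [11]. If the dual function is quadratic, the continuous-time ascent is a symmetric Markov semigroup, and its $L^p$ analyticity [12], [13] yields the factor $\sqrt{\ln n}$. Homogeneous nonlinear flows can be treated by scaling [14]. Here, capacities and moving cells make the dynamics neither linear nor homogeneous.

One may also change the algorithm. Halpern's anchored iteration has rate $1/k$ in any norm [15], [16]. Regularization followed by acceleration [8], combined with a maximum principle, gives rate $1/k^2$ up to a squared logarithm. For linear dynamics, $k$ diffusion steps can be compressed into about $\sqrt{k\ln n}$ rounds by Chebyshev polynomials [17], [18]. Locality has also been studied for network flows [19] and for load balancing [20].

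We make three contributions. First, we find the exact worst-case rate of the dual ascent, up to a universal constant. Second, we give an algorithm that attains the Chebyshev round count for the nonlinear problem. Third, we prove that this count is optimal. The table compares the numbers of rounds, for $K$ between a large constant and $n$.

| Method | From earlier results | This paper |
|---|---|---|
| Dual ascent of [1] | $O(K\min\{K,\sqrt n\})$ | $\Theta(K\min\{K,\sqrt{\ln n}\})$ |
| Best distributed algorithm | $O(\min\{K,\sqrt K\ln n\})$ | $\Theta(\min\{K,\sqrt{K\ln n}\})$ |

Section II states the problem. Section III gives the rate of the dual ascent, and Section IV develops the faster algorithm. Section V presents the examples proving optimality, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

We use the model of [1]. A finite measure $\mu$ on a space $X$ describes the demand. The backbone is a directed graph $(\mathcal N,\mathcal A)$ with $n\ge2$ nodes, supplies $s_i$, and endpoints $\mathcal S\subset\mathcal N$. One chooses an assignment $T:X\to\mathcal S$ and flows $p_{ij}\in[a_{ij},b_{ij}]$ solving

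$$
\begin{aligned}
\min_{T,p}\quad&\int_X c(x,T(x))\,\mathrm d\mu(x)+\sum_{(i,j)\in\mathcal A}c_{ij}(p_{ij})\\
\text{s.t.}\quad& s_i-\mu(T^{-1}(i))-\sum_{(i,j)\in\mathcal A}p_{ij}+\sum_{(j,i)\in\mathcal A}p_{ji}=0,\quad i\in\mathcal N.
\end{aligned}\tag{1}
$$

**Assumption 1.** The data satisfy the following conditions:

- (a) The cost $c$ is measurable and $\min_{i\in\mathcal S}c(\cdot,i)$ is $\mu$-integrable.
- (b) Each $c_{ij}$ is continuous and strictly convex on the bounded interval $[a_{ij},b_{ij}]$.
- (c) Supply matches demand, i.e., $\sum_i s_i=\mu(X)$.

For prices $\psi\in\mathbb R^n$, let $T_\psi(x)$ be the smallest index minimizing $c(x,i)-\psi_i$ over $\mathcal S$. The sets $T_\psi^{-1}(i)$ are the Laguerre cells. Let $p_{ij}(\psi)$ minimize $c_{ij}(p)-(\psi_i-\psi_j)p$ on $[a_{ij},b_{ij}]$. The *imbalance* of node $i$ is

$$
g_i(\psi)=s_i-\mu(T_\psi^{-1}(i))-\sum_{(i,j)\in\mathcal A}p_{ij}(\psi)+\sum_{(j,i)\in\mathcal A}p_{ji}(\psi).
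$$

The pair $(T_\psi,p(\psi))$ minimizes the Lagrangian of (1), so $g(\psi)$ is a supergradient of the concave dual function $q$. For the same reason, this pair solves (1) exactly for the supplies $s-g(\psi)$. Thus $\|g(\psi)\|_\infty\le\varepsilon$ certifies that the partition and flows are optimal after changing each supply by at most $\varepsilon$.

The dual ascent of [1], run synchronously by all nodes, is

$$
\psi^{k+1}=\psi^k+\gamma_kg^k,\qquad g^k=g(\psi^k),\qquad t_k=\sum_{j<k}\gamma_j.\tag{2}
$$

We call $t_k$ the elapsed time.

**Assumption 2.** There is $L>0$ such that $g_i(\psi)-g_i(\psi+h\mathbf e_i)\le Lh$ for all $i$, $\psi$, and $h\ge0$, where $\mathbf e_i$ is the $i$th unit vector.

The constant $L$ measures the response of one node to its own price. The assumption holds, for instance, with strongly convex arc costs, squared distances to distinct endpoints, and a bounded, compactly supported demand density. It is relaxed in Section III-C.

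Two nodes are *neighbours* if they share an arc or if the imbalance of one depends on the price of the other. In one *round*, each node exchanges a message with its neighbours. We write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$ and $\|\cdot\|$ for the Euclidean norm. Inequalities, positive parts, maxima $\vee$, minima $\wedge$, and the addition of a scalar act componentwise.

When counting rounds, we suppose that a dual maximizer $\psi^*$ satisfies $\operatorname{osc}(\psi^0-\psi^*)\le D$, and we set

$$K=LD/\varepsilon\ge1.$$

Our objective is to find the number of rounds needed to reach $\|g\|_\infty\le\varepsilon$, in terms of $K$ and $n$.

## III. Characterization of the Convergence Rate

### A. Averaging Structure of the Imbalances

The next lemma contains all the structure that we use beyond concavity. It expresses the standard link between order preservation and nonexpansiveness [21].

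**Lemma 1.** *Under Assumptions 1 and 2, $q$ is continuously differentiable. For all $x,y$, there is a symmetric doubly stochastic matrix $R$ such that*

$$g(x)-g(y)=L(R-I)(x-y).\tag{3}$$

*Proof.* Adding a constant to all prices leaves $g$ unchanged. Raising $\psi_j$, for $j\ne i$, can only shrink the cell of $i$, lower $p_{ij}$, and raise $p_{ji}$, so it cannot decrease $g_i$. By Assumption 2, the map $\psi\mapsto\psi+g(\psi)/L$ therefore preserves order and commutes with the addition of constants. Hence it is nonexpansive in $\|\cdot\|_\infty$, so $g$ is continuous and equals $\nabla q$.

If $q$ is smooth, the Jacobian of this map is symmetric, nonnegative, and has unit row sums. Its average along $[y,x]$ is the required $R$. In general, mollify $q$ and use the compactness of the set of such matrices. ∎

In particular, $g$ is $2L$-Lipschitz in $\|\cdot\|$, and $\|g(x)-g(y)\|_\infty\le L\operatorname{osc}(x-y)$. From now on, $0<\gamma_k\le1/(2L)$. The update $F_k(x)=x+\gamma_kg(x)$ then satisfies

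$$F_k(x)-F_k(y)=P(x-y),\tag{4}$$

where $P$ is doubly stochastic with $P_{ii}\ge1-\gamma_kL$. Applying (3) to consecutive iterates also gives $g^{k+1}=Pg^k$ for such a matrix. Hence $\max_ig_i^k$ and $\|g^k\|_\infty$ are nonincreasing. By Jensen's inequality, so is $\|(g^k-\lambda)_+\|$ for every $\lambda\in\mathbb R$.

### B. The Largest Imbalance

Our main result is the following, proved in Appendix B.

**Theorem 1.** *There is a universal constant $C$ such that, under Assumptions 1 and 2, for all $\psi^0,z\in\mathbb R^n$, all stepsizes in $(0,1/(2L)]$, and all $k\ge1$,*

$$
\|g^k\|_\infty\le\|g(z)\|_\infty+C\,\frac{\operatorname{osc}(\psi^0-z)}{t_k}\sqrt{\min\{Lt_k,\ln n\}}.\tag{5}
$$

The comparison point $z$ is arbitrary, so the theorem does not need a dual maximizer to exist. With $z=\psi^*$ and $\gamma_k=1/(2L)$, it gives $O(K\min\{K,\sqrt{\ln n}\})$ rounds.

One ingredient of the proof is that the excess above any fixed level decays exponentially, although $q$ need not be strongly concave. This is proved in Appendix A.

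**Proposition 1.** *In the setting of Theorem 1, let $g(z)\le\alpha<\lambda$ and $\operatorname{osc}(\psi^0-z)\le D$, with $D>0$. Then*

$$
\|(g^k-\lambda)_+\|^2\le\exp\Big(1-\frac{(\lambda-\alpha)t_k}{2D}\Big)\,\|(g^0-\lambda)_+\|^2.\tag{6}
$$

**Remark 1.** Our proof gives $C\le10^5$, which we have not optimized. For numerical use, (6) is preferable. Taking $z=\psi^*$ and $\lambda=\varepsilon/2$, and arguing symmetrically for deficits, all nodes are within tolerance once $t_k\ge(4D/\varepsilon)(1+\ln(4nK^2))$.

### C. Non-Lipschitz and Discrete Demand

Assumption 2 fails for the finite sets of consumers simulated in [1]. The next consequence of Theorem 1, proved in Appendix C, covers them.

**Proposition 2.** *Under Assumption 1 alone, let $h,\eta>0$ satisfy $g_i(\psi)-g_i(\psi+h\mathbf e_i)\le\eta$ for all $i,\psi$. If $0<\gamma_k\le h/(2\eta)$, then for all $z$ and $k\ge1$, with a universal $C'$,*

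$$
\|g^k\|_\infty\le\|g(z)\|_\infty+C'\sqrt{\ln n}\,\Big(\frac{\operatorname{osc}(\psi^0-z)}{t_k}+\eta\ln\Big(2+\frac{\eta t_k}{h}\Big)\Big).
$$

Thus the rate persists down to a floor set, up to logarithms, by the load that a small price change can move at one node.

## IV. A Round-Optimal Distributed Algorithm

### A. An Anchored Chain of Regularized Problems

For $\tau>0$, let $\Pi(y)$ be the maximizer of $q(x)-\|x-y\|^2/(2\tau)$, i.e., the solution of $x-y=\tau g(x)$. By (3),

$$\Pi(y)-\Pi(y')=(I+\tau L(I-R))^{-1}(y-y').$$

This inverse is doubly stochastic, by its Neumann series. Hence $\Pi$ is nonexpansive in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Consider the Halpern chain

$$x_0=\psi^0,\qquad y_j=\beta_j\psi^0+(1-\beta_j)x_{j-1},\qquad x_j=\Pi(y_j),\qquad\beta_j=\tfrac2{j+1}.$$

We recall the argument of [16]. Shift $\psi^*$ by a constant so that $\|\psi^0-\psi^*\|_\infty\le D/2$. The whole chain stays within $D/2$ of $\psi^*$. Since

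$$y_{j+1}-y_j=(1-\beta_{j+1})(x_j-x_{j-1})+(\beta_j-\beta_{j+1})(x_{j-1}-\psi^0),$$

the increments $d_j=\|x_j-x_{j-1}\|_\infty$ satisfy $(j+1)(j+2)d_{j+1}\le j(j+1)d_j+2D$. As $d_1\le D$, we get $d_j\le2D/(j+1)$, and therefore

$$\tau\|g(x_j)\|_\infty=\|x_j-y_j\|_\infty\le\frac{4D}{j+1}.\tag{7}$$

With $\Pi$ replaced by $I+g/L$, the same computation gives $\|g(y_j)\|_\infty\le4LD/(j+1)$. This is the known $O(K)$-round method.

### B. Pipelined Implementation

We use a chain of logarithmic length and compute all its links simultaneously, each from the current estimate of its predecessor. The logarithmic cost of passing from Euclidean accuracy to accuracy at every node is then paid once for the whole chain. Set

$$m=\lceil\log_2(4nK)\rceil,\qquad\tau=\frac{8D}{m\varepsilon},\qquad\Lambda=2L+\frac1\tau,\qquad N=\lceil8\sqrt{\Lambda\tau}\rceil.$$

**Algorithm 1** (pipelined price computation at node $i$)

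1. **Initialization:** set $u_{j,i}\gets\psi_i^0$ for $0\le j\le m$.
2. Repeat the following *epoch* $4m$ times:
   - For $1\le j\le m$, set $\hat y_{j,i}\gets\beta_j\psi_i^0+(1-\beta_j)u_{j-1,i}$ and $v_{j,i}\gets u_{j,i}$. Set $\theta\gets1$.
   - Repeat for $N$ rounds:
     - Exchange $(v_{1,i},\dots,v_{m,i})$ with the neighbours. Set $\theta'\gets(1+\sqrt{1+4\theta^2})/2$.
     - For each $j\ge1$, compute $u'\gets v_{j,i}+\Lambda^{-1}\big(g_i(v_j)-(v_{j,i}-\hat y_{j,i})/\tau\big)$. Then set $v_{j,i}\gets u'+\frac{\theta-1}{\theta'}(u'-u_{j,i})$ and $u_{j,i}\gets u'$.
     - Set $\theta\gets\theta'$.
3. **Output:** the price $u_{m,i}$.

Each epoch runs $N$ steps of Nesterov's method on each link. For a concave $f$ with $\Lambda$-Lipschitz gradient and maximizer $x^*$, these steps take a point $x$ to a point $x'$ with $f(x^*)-f(x')\le2\Lambda\|x-x^*\|^2/(N+1)^2$ [22, Theorem 4.4].

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\operatorname{osc}(\psi^0-\psi^*)\le D$. Algorithm 1 outputs prices satisfying $\|g(u_m)\|_\infty\le\varepsilon$ after at most $128\sqrt{Km}+36m$ rounds.*

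*Proof.* Each regularized objective is $1/\tau$-strongly concave. By the choice of $N$, an epoch therefore divides $\|u_j-\Pi(\hat y_j)\|$ by at least $4$.

Let $r_j=\|u_j-x_j\|$ at the start of an epoch, so that $r_0=0$. Nonexpansiveness gives $\|\Pi(\hat y_j)-x_j\|\le r_{j-1}$. The error after the epoch is thus at most

$$\tfrac14(r_j+r_{j-1})+r_{j-1}=\tfrac14r_j+\tfrac54r_{j-1}.$$

Hence each epoch at least halves $\max_j5^{-j}r_j$, which is initially at most $\sqrt nD$. After $4m$ epochs,

$$r_m\le(5/16)^m\sqrt nD\le D/(4K).$$

By (7), $\|g(u_m)\|_\infty\le\varepsilon/2+2Lr_m\le\varepsilon$. Finally, $\Lambda\tau=1+16K/m$ gives $N\le9+32\sqrt{K/m}$, and there are $4mN$ rounds. ∎

For $\ln n\le K\le n$, this is $O(\sqrt{K\ln n})$. Using the $O(K)$-round method for smaller $K$ gives the upper bound in the table.

**Remark 2.** The gain is in communication rounds. In each round, a node sends $m$ numbers and evaluates its imbalance $m$ times.

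## V. Worst-Case Examples

Both examples use a tree $\mathcal T(m,b)$ of depth $mb$. A non-leaf node has two children if its depth is a positive multiple of $b$, and one child otherwise. Level $h\ge1$ has $N_h=2^{\lceil h/b\rceil-1}$ nodes, and the levels of smaller depth have at most $2bN_h$ nodes in total. The tree has at most $b2^m$ nodes, and we always take $b2^m\le n$.

The root is the only endpoint, and $c=0$. Each arc has cost $p^2/(2\sigma)$, with $\sigma\le L/3$, and bounds $\pm2nLD$. Write $(\Delta u)_i=\sigma\sum_{j\sim i}(u_i-u_j)$. Given a vector $\psi^*$ with entries in $[0,D]$, we choose the supplies $\Delta\psi^*$, plus $\mu(X)$ at the root, and start from $\psi^0=0$. Assumptions 1 and 2 hold, and $g(\psi)=\Delta(\psi^*-\psi)$ whenever no arc is saturated.

### A. The Dual Ascent

The first example quantifies the familiar failure of $L^\infty$ analyticity for diffusion on a tree.

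**Proposition 3.** *Fix $n\ge2$, stepsizes in $(0,1/(2L)]$, and $k$ with $Lt_k\ge1$. Some instance above satisfies*

$$\|g^k\|_\infty\ge\frac{D}{600\,t_k}\sqrt{\min\{Lt_k,\ln n\}}.$$

*Proof.* Take $b=1$, $m=\lfloor\log_2n\rfloor$, and $\sigma=\min\{L/3,m/(64t_k)\}$. Put $\rho=\sigma t_k\in[1/64,m/64]$ and $a=\sqrt{12\rho}$, so that $\rho+a<m$. As a function of depth, let $\psi^*$ rise affinely from $0$ to $D$ on $[\rho-a-1,\rho+a+1]$ and be constant on either side. Its slope is $\kappa=D/(2a+2)$.

By (4), $\operatorname{osc}(\psi^k)\le2D$, so no arc saturates. Thus $g^k_{\rm root}=\mathbb E[(\Delta\psi^*)_{\xi_k}]$, where the walk $\xi$ starts at the root and has transition matrices $I-\gamma_j\Delta$.

On the infinitely continued tree, $\operatorname{depth}(\xi_j)-\sigma t_j$ is a martingale whose variance at step $k$ is at most $3\rho$. By Kolmogorov's inequality, it stays in $(-a,a)$ up to step $k$ with probability at least $3/4$. On this event, the walk meets no leaf and $-(\Delta\psi^*)_{\xi_k}=\sigma\kappa$. At every node, $-\Delta\psi^*\ge-\sigma\kappa$. Hence

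$$-g^k_{\rm root}\ge\frac{\sigma\kappa}2=\frac{D\rho}{4(a+1)t_k}\ge\frac{D\sqrt\rho}{48\,t_k}.$$

Finally, $\rho\ge\min\{Lt_k,\ln n\}/128$. ∎

The factor in (5) is therefore sharp for every prescribed sequence of admissible stepsizes. Since $Lt_k\le k/2$ and $\|g^k\|_\infty$ is nonincreasing, the first lower bound in the table follows. The example is linear, so saturating arcs and moving cells worsen the worst-case rate by at most a constant factor.

### B. Arbitrary Distributed Algorithms

We now allow any deterministic algorithm in which the price output by a node depends only on supplies within $r$ hops. All other data may be known globally, and messages may have any size. The proof is an indistinguishability argument, as is usual in this model [23].

**Proposition 4.** *Let $K\le n$. If such an algorithm achieves $\|g\|_\infty\le\varepsilon$ on all the instances above, then*

$$r\ge\tfrac1{29}\min\{K,\sqrt{K\log_2n}\}-2.$$

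*Proof.* Take $\sigma=L/3$ and $m,b$ with $12mb^2<K$. We claim that $r\ge mb/2-1$.

Suppose not. Let $\psi$ be the output on the instance with zero optimal prices. Let $\psi'$ be the output when $\psi^*$ equals $D$ at depths greater than $\lfloor mb/2\rfloor$ and $0$ elsewhere. The supplies differ only on two middle levels, so $\psi$ and $\psi'$ agree at the root and at the leaves.

On a tree, imbalances of at most $\varepsilon$ put each flow within $n\varepsilon\le nLD$ of its optimal value. Hence no arc is saturated. The vector $u=\psi^*-\psi'+\psi$ thus satisfies $\|\Delta u\|_\infty\le2\varepsilon$, vanishes at the root, and equals $D$ at the leaves. Let $\bar u_h$ be its mean on level $h$. Summing $\Delta u$ over depths less than $h$ gives

$$\sigma N_h|\bar u_h-\bar u_{h-1}|\le4\varepsilon bN_h.$$

Adding over the levels yields $D\le4mb^2\varepsilon/\sigma$, i.e., $K\le12mb^2$. This contradiction proves the claim.

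If $K\ge13\log_2n$, choose $m=\lfloor\frac12\log_2n\rfloor$ and $b=\lfloor\sqrt{K/(13m)}\rfloor$. Then $b2^m\le n$ and $mb\ge\frac14\sqrt{K\log_2n/13}$. If $13\le K<13\log_2n$, choose $b=1$ and $m=\lfloor K/13\rfloor$. For $K<13$, the bound is trivial. ∎

## VI. Conclusion

We have determined the cost of balancing every node in the combined SDOT–MCF problem. For a given price spread and local sensitivity, the size of the network enters through a factor $\sqrt{\ln n}$, both for the dual ascent and for the best distributed algorithm. The analysis is synchronous, and the optimality of the pipelined method is established for $\ln n\le K\le n$. It remains open whether the same number of rounds can be achieved with a single price per message.

## Appendix

Appendices A and B use only the concavity of $q$ and (3). We bound $\max_ig_i^k$, and the opposite bound follows by considering $q(-\,\cdot)$. We may assume that $D>0$ and $t_k\to\infty$.

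Call $\psi$ *$(\alpha,D)$-close* if some $z$ satisfies $g(z)\le\alpha$ and $\operatorname{osc}(\psi-z)\le D$. This implies $g(\psi)\le\alpha+LD$. Suppose that $\psi^0$ is $(\alpha,D)$-close, and run (2) from $z$ as well. Then $g(z^k)\le\alpha$, and by (4) the entries of $\psi^k-z^k$ stay in a fixed interval of length $D$. Hence every $\psi^k$ is $(\alpha,D)$-close, and

$$\psi^l-\psi^k\le D+\alpha(t_l-t_k),\qquad k\le l.\tag{8}$$

For a level $\lambda$, put $Q(w)=q(w)-\lambda\sum_iw_i$ and $w^k=\psi^k-\lambda t_k$. Then $w^{k+1}=w^k+\gamma_kv^k$, where $v^k=\nabla Q(w^k)=g^k-\lambda$.

### A. Proof of Proposition 1

We compare the trajectory with its componentwise future maximum. Energies of such maximal functions are studied in [24], [25].

Fix a horizon $H$, and let

$$Y^k=\max_{k\le l\le H}(w^l-w^k),\qquad\Gamma_k=Q(w^k+Y^k)-Q(w^k).$$

For $k<H$, we have $Y^k=(Y^{k+1}+\gamma_kv^k)_+$. Put $b=Y^k-Y^{k+1}$ and $r=b-\gamma_kv^k$. Then $r\ge0$ and $\langle r,Y^k\rangle=0$. Also $b_i=\gamma_kv_i^k$ whenever $v_i^k\ge0$.

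Since $\nabla Q$ is $2L$-Lipschitz,

$$Q(w^k+b)-Q(w^k)\ge\langle v^k,b\rangle-L\|b\|^2=(\gamma_k^{-1}-L)\|b\|^2+\gamma_k^{-1}\langle r,Y^{k+1}\rangle.$$

Next, $w^k+b=w^{k+1}+r$, and (3) gives $\nabla Q(x+r)\ge\nabla Q(x)-Lr$ for all $x$. Integrating in the direction $Y^{k+1}\ge0$ yields

$$Q(w^k+Y^k)-Q(w^k+b)\ge\Gamma_{k+1}-L\langle r,Y^{k+1}\rangle.$$

Adding the two inequalities gives $\Gamma_k\ge\Gamma_{k+1}+\frac12\gamma_kE_k$, where $E_k=\|v_+^k\|^2$.

Let $h=D/(\lambda-\alpha)$. By (8), $w^l\le w^k$ when $t_l-t_k>h$. Hence $Y^k\le\sum\gamma_jv_+^j$, summed over the $j\ge k$ with $t_{j+1}\le t_k+h$. As $E_j$ is nonincreasing, $\|Y^k\|\le h\|v_+^k\|$. Concavity now gives $\Gamma_k\le\langle v^k,Y^k\rangle\le hE_k$. Telescoping with $\Gamma_H=0$ and letting $H\to\infty$, we obtain

$$\sum_{j\ge k}\gamma_jE_j\le2hE_k.$$

Set $E(t)=E_k$ on $[t_k,t_{k+1})$ and $S(t)=\int_t^\infty E$. Then $S\le-2hS'$ almost everywhere, so $S(t)\le2hE_0e^{-t/(2h)}$. If $t_k\ge2h$, then $2hE_k\le S(t_k-2h)$, which proves (6). Otherwise, (6) follows from $E_k\le E_0$. ∎

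### B. Proof of Theorem 1

Proposition 1 alone loses a factor $\ln n$. We show that the iteration first reaches a state in which $D$ can be replaced by about $D/\sqrt{\ln n}$, at a somewhat higher level $\alpha$. Proposition 1 then finishes within the required time.

**Step 1: backlogs.** Let $\psi^0$ be $(\alpha,D)$-close, and shift $z$ so that $0\le\psi^0-z\le D$. For $\lambda\ge\alpha$, define the *backlog* by Lindley's queueing recursion [26]:

$$B^0(\lambda)=\psi^0-z,\qquad B^{k+1}(\lambda)=\big(B^k(\lambda)+\gamma_k(g^k-\lambda)\big)_+.$$

**Lemma 2.** *The backlogs have the following properties.*

*(a) The vector $Z^k=\psi^k-B^k(\lambda)$ satisfies $g(Z^k)\le\lambda$. Hence $\psi^k$ is $(\lambda,\max_iB_i^k(\lambda))$-close.*

*(b) $B^{k+1}(\lambda)\le PB^k(\lambda)$ for a matrix $P$ as in (4). Hence $\max_iB_i^k(\lambda)\le D$, and both this maximum and $\|(B^k(\lambda)-\theta)_+\|$ are nonincreasing in $k$, for every $\theta$.*

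*(c) If $k<l$, $0\le\delta\le\lambda-\alpha$, and $B_i^j(\lambda)>0$ for $k<j\le l$, then*

$$B_i^k(\lambda+\delta)+B_i^l(\lambda-\delta)\ge B_i^k(\lambda)+B_i^l(\lambda)+\delta(t_l-t_k).\tag{9}$$

*Proof.* We have $Z^{k+1}=\psi^{k+1}\wedge(Z^k+\gamma_k\lambda)$. Suppose that $g(Z^k)\le\lambda$. Since $Z^k\le\psi^k$ and $F_k$ preserves order, $F_k(Z^k)\le Z^{k+1}$. Therefore

$$F_k(Z^{k+1})\le F_k(Z^k)+\gamma_k\lambda\le Z^{k+1}+\gamma_k\lambda,$$

which proves (a) by induction. Also $B^{k+1}(\lambda)\le F_k(\psi^k)-F_k(Z^k)$, which proves (b).

For (c), the recursion at level $\lambda$ is not truncated between $k$ and $l$. Truncation at level $\lambda-\delta$ can only increase the backlog, so

$$B_i^l(\lambda-\delta)-B_i^k(\lambda-\delta)\ge B_i^l(\lambda)-B_i^k(\lambda)+\delta(t_l-t_k).$$

By induction, $B_i^k$ is convex in $\lambda$. Adding $B_i^k(\lambda+\delta)+B_i^k(\lambda-\delta)\ge2B_i^k(\lambda)$ gives (9). ∎

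In Steps 2 and 4, for an integer $J\ge1$ and a spacing $\delta>0$, we write

$$\omega=D/J^2,\qquad\lambda_j=\alpha+(J+j)\delta,\qquad|j|\le J.$$

We penalize level $j$ by $j^2\omega$, in the spirit of comparison arguments for viscosity solutions.

**Step 2: a bound independent of $n$.** We prove a one-sided form of the Baillon–Bruck bound [9]: for every integer $J\ge1$,

$$t_k\ge J^2/L\quad\Longrightarrow\quad g^k\le\alpha+18LD/J.\tag{10}$$

Take $\delta=14L\omega$ and $M_k=\max_{i,j}(B_i^k(\lambda_j)-j^2\omega)$. This sequence is nonincreasing and at most $J^2\omega$. Consider a window $k<l$ with $1/(2L)\le t_l-t_k\le1/L$. We claim that $M_k\ge4\omega$ implies $M_l\le M_k-\omega$.

Otherwise, some $i,j$ satisfy $B_i^l(\lambda_j)>U-\omega$, where $U=M_k+j^2\omega$. As backlogs are at most $D$, we have $|j|<J$. For $\nu\ge k$, all entries of $B^\nu(\lambda_j)$ are at most $U$, and Lemma 2(b) gives

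$$U-B_i^{\nu+1}(\lambda_j)\ge(1-\gamma_\nu L)\big(U-B_i^\nu(\lambda_j)\big).$$

Since $1-x\ge4^{-x}$ on $[0,1/2]$, it follows that $B_i^\nu(\lambda_j)>U-4\omega\ge0$ throughout the window. Thus (9) applies. Its left side is at most $2U+2\omega$, while its right side exceeds $2U-5\omega+7\omega$. This contradiction proves the claim.

After $J^2$ consecutive windows, $M_k<4\omega$. Lemma 2(a) then gives $g^k\le\lambda_0+4L\omega$, proving (10). Take $J=\lfloor\sqrt{Lt_k}\rfloor$ if $Lt_k\ge1$, and use $g^k\le\alpha+LD$ otherwise. In both cases,

$$g^k\le\alpha+36D\sqrt{L/t_k}.\tag{11}$$

**Step 3: a maximal inequality at two times.**

**Lemma 3.** *If $g(Z)\le\lambda$ and $0<k\le l$, then*

$$\|((w^k\vee w^l)-Z)_+\|^2\le\frac{t_l}{t_k}\,\|(w^0-Z)_+\|^2.$$

*Proof.* Let $y^0=w^0\vee Z$ and $y^{\nu+1}=(y^\nu+\gamma_\nu\nabla Q(y^\nu))\vee Z$. Order preservation gives $y^\nu\ge w^\nu\vee Z$. This is projected gradient ascent on $\{y\ge Z\}$, where $Z$ maximizes $Q$ because $\nabla Q(Z)\le0$.

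The stepsizes are at most the inverse Lipschitz constant of $\nabla Q$. The standard inequality [22, Lemma 2.3] therefore gives, for all $x\ge Z$,

$$2\gamma_\nu\big(Q(x)-Q(y^{\nu+1})\big)\le\|y^\nu-x\|^2-\|y^{\nu+1}-x\|^2.$$

Put $\rho_\nu=\|y^\nu-Z\|$ and $G_\nu=Q(Z)-Q(y^\nu)\ge0$. The choice $x=y^\nu$ gives $\|y^{\nu+1}-y^\nu\|^2\le2\gamma_\nu(G_\nu-G_{\nu+1})$. In particular, $G_\nu$ is nonincreasing, so the choice $x=Z$ gives $2t_kG_k\le\rho_0^2-\rho_k^2$. By Cauchy–Schwarz,

$$\|y^l-y^k\|^2\le2(t_l-t_k)G_k\le\frac{t_l-t_k}{t_k}(\rho_0^2-\rho_k^2).$$

A second use of Cauchy–Schwarz yields

$$\|(y^k\vee y^l)-Z\|\le\rho_k+\|y^l-y^k\|\le\sqrt{t_l/t_k}\,\rho_0.\qquad∎$$

**Step 4: halving the excess.** Now fix $J=\lceil\sqrt{\ln n}\rceil$, so that $n\le e^{J^2}$.

**Lemma 4.** *Let $\psi^0$ be $(\alpha,D)$-close, with $g^0\le\alpha+V$ and $0<V\le18LD/J$. Then $g^k\le\alpha+V/2$ whenever $t_k\ge C_1JD/V$, where $C_1=16000$.*

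The proof compares the large backlogs at two nearby times. If they lie at different nodes, Lemma 3 forces their norm to decrease. If they lie at the same nodes, (9) produces a still larger backlog at an adjacent level. This leads to a level-set recursion of De Giorgi type.

*Proof.* Take $\delta=V/(4J)$ and $d=4\omega/\delta=16D/(JV)$. Every stepsize is at most $d$.

Split the run into blocks starting at indices $0=k_0<k_1<\cdots$, as follows. In block $m$, let $k$ be the first index with $t_k-t_{k_m}\ge4d$. Let $l=k_{m+1}$ be the first index with $t_l-t_k\ge d$. The block lasts at most $7d$, and $(t_l-t_{k_m})/(t_k-t_{k_m})\le3/2$.

For integers $a\ge0$, define

$$\theta_{j,a}=7dV+(j^2+a)\omega,\qquad H_m(a)=\max_{|j|\le J}\|(B^{k_m}(\lambda_j)-\theta_{j,a})_+\|^2.$$

The terms with $|j|=J$ or $a\ge J^2$ vanish. Fix $|j|<J$ and $a\ge0$, and put

$$x=(B^k(\lambda_j)-\theta_{j,a})_+,\qquad y=(B^l(\lambda_j)-\theta_{j,a})_+.$$

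Backlogs grow at rate at most $V$. A backlog that vanishes during the block thus remains at most $7dV\le\theta_{j,a}$ until the block ends. Hence, wherever $x$ or $y$ is positive, the recursion has not been truncated between $k_m$ and the corresponding time. With $Z=\psi^{k_m}-B^{k_m}(\lambda_j)+\theta_{j,a}$, this gives

$$x\le(\psi^k-\lambda_j(t_k-t_{k_m})-Z)_+,\qquad y\le(\psi^l-\lambda_j(t_l-t_{k_m})-Z)_+.$$

By Lemma 2(a), $g(Z)\le\lambda_j$. Lemma 3, applied to the run starting at $k_m$, yields

$$\|x\vee y\|^2\le\tfrac32H_m(a).\tag{12}$$

If $x_i$ and $y_i$ are both positive, (9) applies, with $\delta(t_l-t_k)\ge4\omega$. Since $\theta_{j+1,a+1}+\theta_{j-1,a+1}=2\theta_{j,a}+4\omega$, we get

$$x_i+y_i\le(B_i^k(\lambda_{j+1})-\theta_{j+1,a+1})_++(B_i^l(\lambda_{j-1})-\theta_{j-1,a+1})_+.$$

Hence, for every $i$, $(x_i\wedge y_i)^2$ is at most the mean of the squares of the two terms on the right. Summing over $i$ and using Lemma 2(b),

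$$\|x\wedge y\|^2\le H_m(a+1).\tag{13}$$

Lemma 2(b) also gives $2\|y\|^2\le\|x\|^2+\|y\|^2=\|x\vee y\|^2+\|x\wedge y\|^2$. By (12) and (13),

$$H_{m+1}(a)\le\tfrac34H_m(a)+\tfrac12H_m(a+1).$$

Therefore $W_m=\max_{a\ge0}4^aH_m(a)$ satisfies $W_{m+1}\le\frac78W_m$, and $W_0\le4^{J^2}nD^2\le(4e)^{J^2}D^2$. For $m=26J^2$, we obtain $W_m\le e^{-J^2}D^2\le D^2/J^2$. Thus

$$B^{k_m}(\lambda_0)\le7dV+D/J=113D/J,\qquad t_{k_m}\le2912JD/V.$$

By Lemma 2(a), $\psi^{k_m}$ is $(\alpha+V/4,113D/J)$-close. Apply Proposition 1 from that index, with $\lambda=\alpha+3V/8$. After a further time of at least $12656JD/V$,

$$\|(g^k-\lambda)_+\|^2\le e^{1-7J^2}nV^2\le V^2/64.$$

Hence $g^k\le\alpha+V/2$. ∎

**Step 5: conclusion.** Let $V_r=2^{-r}\cdot18LD/J$ and $C_2=C_1+9$. We claim that $t_k\ge C_2JD/V_r$ implies $g^k\le\alpha+V_r$.

For $r=0$, this follows from (10). Suppose that it holds for $r$. The first iterate to reach that time overshoots it by at most $1/(2L)\le9JD/V_r$, and it is still $(\alpha,D)$-close. Lemma 4, applied from this iterate, proves the claim for $r+1$, because $C_2+9+C_1=2C_2$.

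If $t_k\ge C_2JD/V_0$, the largest admissible $r$ gives $g^k\le\alpha+2C_2JD/t_k$. Otherwise $Lt_k<C_2J^2/18$, and (11) gives the same bound. Since $J\le2\sqrt{\ln n}$, this bound and (11), with $\alpha=\|g(z)\|_\infty$, prove (5) with $C=4C_2$. ∎

### C. Proof of Proposition 2

Let $\xi$ be uniform on $(0,h)^n$, and put $\tilde q(\psi)=\mathbb E\,q(\psi+\xi)$, whose gradient is $\tilde g(\psi)=\mathbb E\,g(\psi+\xi)$. The invariance and monotonicity of $g$ noted in the proof of Lemma 1 need only Assumption 1. They give

$$g_i(\psi+h\mathbf e_i)\le g_i(\psi+\xi)\le g_i(\psi-h\mathbf e_i),$$

so $\|\tilde g-g\|_\infty\le\eta$. Integrating first in $\xi_i$ shows that $\tilde g$ satisfies Assumption 2 with $L=\eta/h$. Hence Lemma 1 and Theorem 1 apply to $\tilde q$. By (4), runs driven by $g$ and by $\tilde g$ from a common point differ by at most $\eta t$ in $\|\cdot\|_\infty$ after time $t$.

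Set $k_0=0$, $z_0=z$, and $\tau_r=t_k-t_{k_r}$. While $\tau_r\ge2/L$, let $k_{r+1}$ be the first index with $\tau_{r+1}\le\tau_r/2$. Then $\tau_{r+1}\ge\tau_r/4$. Let $z_{r+1}$ be the result of running the $\tilde g$-iteration from $\psi^{k_r}$ up to index $k_{r+1}$.

The ratios $\kappa_r=\operatorname{osc}(\psi^{k_r}-z_r)/\tau_r$ satisfy $\kappa_0=\operatorname{osc}(\psi^0-z)/t_k$ and $\kappa_r\le6\eta$ for $r\ge1$. By Theorem 1,

$$\|\tilde g(z_{r+1})\|_\infty\le\|\tilde g(z_r)\|_\infty+2C\sqrt{\ln n}\,\kappa_r.$$

The construction stops at some $r\le\log_2(2+Lt_k)$, with $L\tau_r<2$. Comparing $\psi^k$ with the $\tilde g$-iteration continued from $z_r$ gives

$$\|\tilde g(\psi^k)\|_\infty\le\|\tilde g(z_r)\|_\infty+L\tau_r(\kappa_r+2\eta).$$

Summing these inequalities and replacing $\tilde g$ by $g$ at both ends proves the proposition. ∎
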